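\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\E}{\mathbb E}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf 1}
\newcommand{\CV}{\mathrm{CV}}
\newcommand{\cv}{\mathrm{cv}}
\newcommand{\cost}{\mathcal M}
\DeclareMathOperator{\capa}{Cap}

\title{Finding the most reliable receptor layout in a thin-cleft\\ multi-conductance AMPA receptor model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The current evoked by a synaptic vesicle fluctuates, partly because the vesicle can fuse anywhere in the active zone. Taflia and Holcman found that when receptors cover a disk uniformly, one radius minimizes the coefficient of variation (CV) of this current. We ask which layout is best when every layout of total reactivity at most $M$ is allowed. We use their height-averaged model, where the layout acts only through the probability that a glutamate molecule binds. For a smooth cleft and active zone of any shape, the largest binding probability that can be guaranteed at all release sites is $M/(M+C)$ if $M\le C$ and $1-\frac12e^{1-\sqrt{M/C}}$ otherwise, where $C$ is the capacity of the active zone. Exactly one layout attains it. This layout leaves the interior of the active zone empty and makes the law of the current independent of the release site.

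Our results on the CV assume the measured AMPA conductances and at least as many molecules as binding sites. When bound glutamate is spread uniformly over the receptor subunits, the same layout uniquely minimizes the worst-case CV. Under this rule, or under the original counting rule with at least 32 receptors, we also treat concentric disks with uniform release. No centered uniform disk is then optimal. In the limit of many weakly absorbed molecules, the least CV is that of a single circle of receptors, which shrinks to a point only near saturation.
\end{abstract}

\section*{Introduction}
At an excitatory synapse, a vesicle releases a few thousand glutamate molecules into a narrow cleft. Most escape sideways, and the others bind to AMPA receptors (AMPARs) in the postsynaptic density (PSD). An AMPAR has four binding sites, and its conductance depends on how many are occupied. The current therefore varies with the number of captured molecules, with their distribution among the receptors, and with the position of the vesicle in the active zone (AZ). Simulations have shown the importance of the release position \cite{Franks}, of receptor clustering \cite{SR} and of the alignment of the two \cite{Haas}. Capture by a circular target in a flat cylinder has been computed analytically \cite{RH}.

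Taflia and Holcman \cite{TH} combined these sources of noise in one model. Taking the PSD to be a uniformly covered disk, they found numerically that the coefficient of variation (CV, the standard deviation divided by the mean) is smallest at one PSD radius. They related this minimum to cooperative binding, and concluded that the current cannot be largest and most reliable at once. The radius, however, is only one parameter of a layout. What is the most reliable \emph{shape}, and can a synapse be made insensitive to the release site?

Optimal placement of an absorber has been studied for other objectives. The closest work we know is by Grebenkov and Kolokolnikov \cite{GK}, who minimize the mean capture time in a closed domain. They show that the best worst-case trap density makes this time constant, and they derive an optimality system for a general starting law. Equalization at an optimum goes back to Goertzel's flat flux principle \cite{Goertzel}. Existence of optimal Schr\"odinger potentials is treated in \cite{BGRV}, and concentration of a catalyst that maximizes a total reaction flux in \cite{KL}. None of these works treats the guaranteed capture probability of a release region, or the CV of a nonlinear response.

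We find here, in the height-averaged model, the layout that maximizes the worst-case binding probability. It is explicit for every smooth geometry and every reactivity. Receptors sit on the rim of the AZ until half of the molecules are captured, and beyond this threshold an outer band appears. When all subunits are equally likely to be occupied, this layout has both the largest worst-case current and the smallest worst-case CV. We then return to the criterion of \cite{TH}, the CV under uniform release in concentric disks, and minimize it over all layouts. Here we also cover the counting rule of \cite{TH}, provided there are at least 32 receptors. The centered uniform disk is never optimal, and for many weakly absorbed molecules the least CV is reached by a circle.

\section*{Method: Theoretical model}
\subsection*{Diffusion in the cleft for a general layout.}
The cross-section of the cleft is a bounded smooth domain $\Omega\subset\mathbb R^2$. The AZ is a compact set $A\subset\Omega$, the closure of a nonempty smooth open set. After averaging over the height, the probability $p(x)$ that a molecule released at $x$ binds before escaping solves
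\begin{equation}\label{pde}
-\Delta p=(1-p)\,\mu\quad\text{in }\Omega,\qquad p=0\quad\text{on }\partial\Omega .
\end{equation}
In \cite{TH}, $\mu$ has constant density $2\kappa/(h(2D+\kappa h))$ on a centered disk. Here $h$ is the height, $D$ the diffusion constant and $\kappa$ the partial absorption constant.

We call \emph{layout} any finite measure $\mu\ge0$ on $\Omega$ for which \eqref{pde} has a solution $p\in H^1_0(\Omega)\cap C(\overline\Omega)$ with $0\le p\le1$. The solution is then unique. Bounded densities on areas or on smooth curves are layouts. We fix a budget $M>0$ and require
\[
\mu(\Omega)\le M .
\]
For sparse receptors and $\kappa h\ll D$, the mass $\mu(\Omega)$ is proportional to the number of receptors times their binding rate.

The capacity $\capa E$ of a compact set $E\subset\Omega$ is the infimum of $\int|\nabla v|^2$ over continuous $v\in H_0^1(\Omega)$ with $v\ge1$ on $E$. We write $C=\capa A$. The unique minimizer $H$ for $A$ equals $1$ on $A$ and is harmonic elsewhere. It satisfies $-\Delta H=C\nu$, where $\nu$ is the equilibrium probability measure, carried by $\partial A$.

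\subsection*{The mean and variance of the current.}
There are $n$ receptors and $N$ released molecules. Throughout we assume $N\ge4n$ and use the measured conductances adopted in \cite{TH},
\[
(\gamma_0,\gamma_1,\gamma_2,\gamma_3,\gamma_4)=(0,0,4,10,13)\ \text{pS}.
\]
Given the release site $x$, the number $K$ of captured molecules is binomial with parameters $N$ and $p(x)$. Receptor $i$ holds $X_i\in\{0,\dots,4\}$ molecules, with $\sum X_i=\min(K,4n)$. The current per unit voltage is $I=\sum_i\gamma_{X_i}$. We consider two rules for the occupancies given their sum.
\begin{itemize}
\item \emph{Configuration rule}: all vectors $(X_1,\dots,X_n)$ are equally likely. This is the counting formula of \cite{TH}.
\item \emph{Subunit rule}: all subsets of the $4n$ sites are equally likely. This describes identical subunits that do not interact.
\end{itemize}
As in \cite{TH}, the layout affects the current only through $p$. At a fixed binding probability $t\in(0,1)$ we put
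\[
m_1(t)=\E I,\qquad m_2(t)=\E I^2,\qquad q=\frac{m_2'}{m_1'},\qquad \cv=\sqrt{\frac{m_2}{m_1^2}-1}.
\]
For a random release site, $\E I$ and $\E I^2$ are the averages of $m_1(p(x))$ and $m_2(p(x))$, and $\CV$ denotes the resulting coefficient of variation. We set $\CV=\infty$ if $\E I=0$.

\section*{Results for the synaptic current}
We first ask how much glutamate can be captured wherever the vesicle fuses. All proofs are in the appendix.

\begin{theorem}\label{t:cap}
Put $z=\sqrt{M/C}$ and
\[
P=\begin{cases}\dfrac{M}{M+C},&M\le C,\\[8pt] 1-\tfrac12e^{1-z},&M>C,\end{cases}
\qquad
\mu_M^*=\begin{cases}M\nu,&M\le C,\\[4pt] \sqrt{MC}\,\nu+z^2|\nabla H|^2\one_{\{H>1/z\}}\,dx,&M>C.\end{cases}
\]
The layout $\mu_M^*$ has mass $M$ and gives $p\equiv P$ on $A$. Every other layout of mass at most $M$ gives $\min_Ap<P$.
\end{theorem}

The geometry thus enters $P$ only through $C$, and the optimal layout changes form at $P=1/2$. For concentric disks of radii $R>a$ we have $C=2\pi/\log(R/a)$. The rim is then covered uniformly, and when $M>C$ the band has density $MC/(4\pi^2r^2)$ on $a<r<R(a/R)^{1/z}$.

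To pass from capture to current, we need three properties of the receptors.

\begin{theorem}\label{t:read}
\begin{enumerate}
\item[(i)] Under both rules, $I$ is stochastically increasing in $t$, and $m_1'>0$.
\item[(ii)] Under the subunit rule, or under the configuration rule with $n\ge32$, the function $q$ increases strictly from $4$ to $26n-3$.
\item[(iii)] Under the subunit rule, $q<2m_2/m_1$. In particular, $\cv$ is strictly decreasing.
\end{enumerate}
The same statements hold when $K$ is Poisson with mean $t\in(0,\infty)$.
\end{theorem}

In the next statement, the worst case is taken over all laws of the release site in $A$.

\begin{corollary}\label{c:worst}
Consider all layouts of mass at most $M$. Under both rules, $\mu_M^*$ maximizes the worst-case mean current and the worst-case probability of reaching any given threshold. The least worst-case CV is $\min_{0<t\le P}\cv(t)$, and it is attained by $\mu^*_{M'}$ for some $M'\le M$. Under the subunit rule, $\mu_M^*$ is the only layout that attains it.
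\end{corollary}

We now take the criterion of \cite{TH}. Let $\Omega$ and $A$ be concentric disks of radii $R>a$, and let the release site be uniform in $A$.

\begin{theorem}\label{t:unif}
In this geometry, assume the subunit rule, or the configuration rule with $n\ge32$. The CV has a minimum over all layouts of mass at most $M$, radial or not. A radial layout attains it, and no centered uniform disk does. Every radial minimizer is of one of two types.
\begin{enumerate}
\item[(a)] The function $p$ is constant on $A$, and the interior of $A$ carries no receptors.
\item[(b)] The layout has mass $M$ and a bounded density $V$, positive for $r<L$ and zero for $r>L$, where $0<L<R$. With $\varphi=\log(1-p)$, $c=\E I^2/\E I$ and a constant $\beta>0$,
\begin{equation}\label{ode}
V=\Delta\varphi+|\nabla\varphi|^2,\qquad
\Delta\varphi=\beta\,(1-p)\,m_1'(p)\,\bigl(2c-q(p)\bigr)\one_{\{r<a\}}\qquad(r<L).
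\end{equation}
Either $L<a$ and $p(L)<1/2$, or $L\ge a$ and $p(L)=1/2$. If $M\le C$, then $L<a$.
\end{enumerate}
Under the subunit rule only type (b) occurs.
\end{theorem}

A vesicle contains many more molecules than there are sites, and few of them bind. In this limit the optimum simplifies.

\begin{theorem}\label{t:ring}
Under the assumptions of Theorem~\ref{t:unif}, fix $n$ and let $N\to\infty$ with $NM\to\Lambda\in(0,\infty)$. Every sequence of radial minimizers $\mu_N$ has a subsequence and a radius $\rho\in[0,R)$ with the following properties.
\begin{enumerate}
\item[(i)] The minimal CV converges to that of a circle of radius $\rho$, for which $K$ is Poisson with mean $\frac{\Lambda}{2\pi}\log\frac{R}{\max(|x|,\rho)}$.
\item[(ii)] If $\rho<a$, then $\mu_N/M$ converges weakly to the uniform probability on this circle. Under the subunit rule, $\rho<a$ always holds.
\item[(iii)] We have $\rho>0$ unless at least half of the limiting mean current comes from events that fill all $4n$ sites.
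\end{enumerate}
\end{theorem}

\section*{Discussion}
We have optimized the whole receptor layout in the model of \cite{TH}. The rim layout works like a Faraday cage. The function $p$ is harmonic in the empty AZ and constant on its boundary, so it is constant inside. By Theorem~\ref{t:cap}, this removal of the release-site noise costs nothing in worst-case capture. For an order of magnitude, take $R=500$ nm, $a=100$ nm, $h=20$ nm, $D=300\ \mu\mathrm m^2/\mathrm s$ and 100 receptors with binding rate $10^7\,\mathrm{M^{-1}s^{-1}}$. Then $M\approx0.28$ and $C\approx3.9$, well below the threshold at which the band appears.

Our results also clarify the role of cooperativity. In \cite{TH}, a single receptor with a very large top conductance has a CV with a local minimum in the binding probability. Theorem~\ref{t:read}(iii) excludes this for the measured conductances, for any number of receptors under the subunit rule. For one receptor the two rules coincide. Under the subunit rule, a conflict between strength and reliability therefore requires a random release site, and it disappears when both are judged in the worst case.

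Some points remain open. We have not proved Theorem~\ref{t:read}(iii) for the configuration rule, which is why type (a) remains in Theorem~\ref{t:unif}. Nor have we proved uniqueness of the minimizer for uniform release. The model also has no packing limit and no local saturation. In a real synapse, a release near the rim would load nearby receptors more than distant ones. It would be interesting to know how much of the insensitivity to the release site survives this effect.

\section{Appendix}
\subsection*{Summary of the approach}
We describe a layout by the flux through the level lines of $p$ (appendix~\ref{a:flux}). This function of one variable controls both the mass of the layout and the size of the level sets. The method follows the level-set arguments of Talenti \cite{Talenti} and Maz'ya \cite{Mazya}. It reduces Theorem~\ref{t:cap} to a one-dimensional inequality (appendix~\ref{a:cap}); one-dimensional extremal problems of this kind were studied by Ess\'en \cite{Essen}. Appendix~\ref{a:read} treats the receptors, using log-concavity and total positivity \cite{Efron,Karlin}. Appendices~\ref{a:unif} and~\ref{a:ring} combine the two for uniform release.

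\subsection{The flux profile of a layout}\label{a:flux}
A \emph{profile} is a nonincreasing right-continuous function $\Phi:[0,1)\to[0,\infty)$. We associate with it
\[
\cost(\Phi)=\sup\Phi+\int_0^1\frac{\Phi(s)}{(1-s)^2}\,ds,\qquad
T(t)=\int_0^t\frac{ds}{\Phi(s)}\in[0,\infty],\qquad
\tau=\sup\{s:\Phi(s)>0\}.
\]
We call $\cost(\Phi)$ its cost. The profile of a layout $\mu$ is $\Phi(s)=\sigma\{p>s\}$, where $\sigma=(1-p)\mu$.

\begin{lemma}\label{l:flux}
The profile of a layout satisfies $\cost(\Phi)=\mu\{0<p<1\}$. For $0<t\le\max p$,
\begin{equation}\label{capb}
\capa\{p\ge t\}\le 1/T(t).
\end{equation}
\end{lemma}
\begin{proof}
For the first claim, integrate $(1-p)^{-1}=1+\int_0^p(1-s)^{-2}ds$ against $\sigma$ over $\{0<p<1\}$. Next let $G$ be Lipschitz with $G(0)=0$. Testing \eqref{pde} with $G(p)$ gives
\begin{equation}\label{test}
\int_\Omega G'(p)|\nabla p|^2\,dx=\int G(p)\,d\sigma=\int_0^1G'(s)\Phi(s)\,ds .
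\end{equation}
The choice $G(s)=(s-t)_+$ shows that $\Phi(t)=0$ implies $p\le t$. Hence $1/\Phi$ is bounded on $[0,t]$ when $t<\max p$. The choice $G'=\Phi^{-2}\one_{[0,t)}$ then gives
\begin{equation}\label{energy}
\int_\Omega\bigl|\nabla T(\min(p,t))\bigr|^2dx=T(t).
\end{equation}
The function $T(\min(p,t))/T(t)$ equals $1$ on $\{p\ge t\}$, which proves \eqref{capb}. The case $t=\max p$ follows by a limit from below.
\end{proof}

\subsection{The largest guaranteed binding probability}\label{a:cap}
We prove Theorem~\ref{t:cap}. If $M\le C$, the function $p^*=PH$ satisfies $-\Delta p^*=PC\nu=(1-p^*)M\nu$. If $M>C$, put
\[
p^*=\tfrac12zH\quad\text{where }zH\le1,\qquad p^*=1-\tfrac12e^{1-zH}\quad\text{where }zH>1 .
\]
This is a $C^1$ function of $H$, and the chain rule gives $-\Delta p^*=(1-p^*)\mu_M^*$. The flux of $H$ through each regular level line is $C$. By the coarea formula, the mass of $\mu_M^*$ is $zC+z^2C(1-1/z)=M$. In both cases $p^*=P$ on $A$.

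For $0\le s<P$, define
\[
\Phi_*(s)=\begin{cases}M(1-P),&M\le C,\\ \sqrt{MC}\,\min(\frac12,1-s),&M>C,\end{cases}
\qquad \chi(s)=\frac{MC}{\Phi_*(s)^2}-\frac1{(1-s)^2}.
\]
The function $T_*(t)=\int_0^tds/\Phi_*$ satisfies $T_*(p^*)=H/C$, so $T_*(P)=1/C$. Also,
\[
\chi\ge0,\qquad \int_0^P\chi\,ds=1 .
\]
Indeed, in the first case $MC/\Phi_*^2=1/(P(1-P))$ and $P\le1/2$. In the second, $\chi=(4-(1-s)^{-2})_+$.

Now let $\mu$ have mass at most $M$ and $\min_Ap\ge P$. Lemma~\ref{l:flux} gives $T(P)\le1/C$. Using $\sup\Phi\ge\int_0^P\chi\Phi$ and the arithmetic-geometric mean inequality, we get
\[
M\ge\cost(\Phi)\ge MC\int_0^P\frac{\Phi}{\Phi_*^2}\,ds\ge MC\int_0^P\Bigl(\frac2{\Phi_*}-\frac1\Phi\Bigr)ds\ge M .
\]
All these inequalities are equalities. Thus $\Phi=\Phi_*$ on $[0,P)$ and $\Phi=0$ on $[P,1)$, and so $p\le P$. Since $\Phi_*$ is bounded below, \eqref{energy} holds at $t=P$. The function $CT_*(p)$ therefore has energy $C$ and equals $1$ on $A$, so it is $H$. Hence $p=p^*$, and $\mu=-\Delta p/(1-p)=\mu_M^*$.\qed

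\subsection{Monotonicity and convexity of the receptor response}\label{a:read}
We prove Theorem~\ref{t:read}. We use Efron's theorem \cite{Efron,SW}: if $Z_1,\dots,Z_n$ are independent integer variables with log-concave laws, and $F$ is nondecreasing in each coordinate, then $\E[F(Z)\mid\sum Z_i=k]$ is nondecreasing in $k$. We also use, for any sequence $(y_k)$,
\begin{equation}\label{deriv}
\frac{d}{dt}\E y_K=N\,\E[y_{K'+1}-y_{K'}]=\frac1t\,\E[K(y_K-y_{K-1})],\qquad K'\sim\mathrm{Bin}(N-1,t).
\end{equation}
Put $a_k=\E[I\mid K=k]$ and $b_k=\E[I^2\mid K=k]$. Both are constant for $k\ge4n$.

\subsubsection*{Part (i).}
Under either rule, the $X_i$ are independent log-concave variables conditioned on their sum, with weights $1$ or $\binom4j$. By Efron's theorem, $I$ is stochastically increasing in $K$, hence in $t$. The sequence $a_k$ is nondecreasing and not constant, so $m_1'>0$ by \eqref{deriv}.

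\subsubsection*{Part (ii) for the subunit rule.}
Under either rule, \eqref{deriv} shows that $q$ is a rational function. Its limits at the two ends are the values of $r_k=(b_{k+1}-b_k)/(a_{k+1}-a_k)$ at $k=1$ and $k=4n-1$, namely $4$ and $26n-3$. It is therefore enough to show that $q$ is nondecreasing.

Under the subunit rule, mark one site of receptor 1 and fill $k$ of the other $4n-1$ sites uniformly. Let $j$ of the filled sites belong to receptor 1. By symmetry, $a_{k+1}-a_k$ and $b_{k+1}-b_k$ are the mean changes of $I$ and $I^2$ when the marked site is also filled. For $1\le k<4n$ this gives
\[
r_k=\E\Bigl[\gamma_j+\gamma_{j+1}+2\sum_{i\ge2}\gamma_{X_i}\Bigm| j+\sum_{i\ge2}X_i=k\Bigr].
\]
Here the variables are independent before conditioning, the $X_i$ have binomial weights, and $j=1,2,3$ has weights $\binom3j(\gamma_{j+1}-\gamma_j)=12,18,3$. These weights are log-concave, so $r_k$ is nondecreasing. By \eqref{deriv}, $q$ is the average of $r_k$ with weights proportional to $\binom{N-1}k(a_{k+1}-a_k)(t/(1-t))^k$. It is therefore nondecreasing.

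\subsubsection*{Part (ii) for the configuration rule.}
Let $f_k=f_k^{(m)}$ be the coefficient of $x^k$ in $(1+x+\dots+x^4)^m$. We first show that for $m\ge30$ all $3\times3$ minors of the matrix $(f_{i-j})$ are nonnegative. By the Cauchy--Binet formula, this property is preserved by convolution. Every $m\ge30$ is a sum of sixes and sevens, so it suffices to treat $m=6$ and $m=7$.

Put $d_k=f_k^2-f_{k-1}f_{k+1}$, so that $d_k=d_{4m-k}$. The values for $0\le k\le2m$ are
\begin{align*}
m=6:\quad&1,\ 15,\ 105,\ 490,\ 2100,\ 6840,\ 17640,\ 38430,\ 74565,\\
&120310,\ 167280,\ 205590,\ 223405;\\
m=7:\quad&1,\ 21,\ 196,\ 1176,\ 5880,\ 23275,\ 74025,\ 197275,\ 459025,\\
&916300,\ 1587600,\ 2426725,\ 3296475,\ 3931725,\ 4162600.
\end{align*}
In both cases $d_{k+1}/d_k$ decreases for $0\le k<4m$. The points $(f_{k-1}/f_k,\,f_{k+1}/f_k)$, $0\le k\le4m$, have increasing abscissae and successive slopes $-d_{k+1}/d_k$. They thus lie on a convex graph. This says that any three rows $(f_{k+1},f_k,f_{k-1})$, taken in order, have nonnegative determinant. If one of the end rows $(1,0,0)$ and $(0,0,1)$ is used, the same follows from log-concavity. So all minors on three consecutive columns are nonnegative.

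By the Jacobi--Trudi identity, with the $f_k$ as complete symmetric functions, these minors are the Schur functions with at most three rows. Any other $3\times3$ minor is zero or a skew Schur function with at most three rows. It is a nonnegative combination of the former by the Littlewood--Richardson rule \cite[I.5, I.9]{Macdonald}. This proves the claim. (The reduction to consecutive columns goes back to Schoenberg \cite{Schoenberg}.)

For $n\ge32$, the law of $\ell=X_1+X_2$ is
\[
\Pr\nolimits_t(\ell)=\sum_k\Pr\nolimits_t\{\min(K,4n)=k\}\,\frac{f^{(2)}_\ell f^{(n-2)}_{k-\ell}}{f^{(n)}_k}.
\]
The binomial kernel in $(t,k)$ is totally positive \cite{Karlin}, and it remains so when its last columns are merged. By Cauchy--Binet, the kernel $\Pr_t(\ell)$ has nonnegative $3\times3$ minors.

Let $u_\ell,v_\ell,w_\ell$ be the conditional means, given $\ell$, of $\gamma_{X_1}$, of $\gamma_{X_1}^2+\gamma_{X_1}\gamma_{X_2}$ and of $\gamma_{X_1}\gamma_{X_2}$. Then $m_1=n\,\E u_\ell$ and $m_2=n\,\E[v_\ell+(n-2)w_\ell]$. Given $\ell$, the pair $(X_1,X_2)$ is uniform. This gives the following table, where $\delta$ denotes the backward difference.
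\[
\begin{array}{c|cccccccc}
\ell&0,1&2&3&4&5&6&7&8\\\hline
u&0&4/3&7/2&27/5&27/4&9&23/2&13\\
v&0&16/3&29&301/5&365/4&163&529/2&338\\
w&0&0&0&16/5&20&68&130&169\\\hline
\delta v/\delta u&&4&142/13&312/19&23&287/9&203/5&49\\
\delta w/\delta u&&0&0&32/19&112/9&64/3&124/5&26
\end{array}
\]
Both rows of slopes are nondecreasing. So any three rows $(1,u_\ell,v_\ell+(n-2)w_\ell)$, taken in order, have nonnegative determinant. By Cauchy--Binet, so do the rows $(1,m_1(t_i),m_2(t_i))$ for $t_1<t_2<t_3$. Hence $m_2$ is a convex function of $m_1$, and $q$ is nondecreasing.

\subsubsection*{Part (iii).}
Let $Y$ be the set of occupied sites. Deleting a random element from a uniform $k$-set leaves a uniform $(k-1)$-set. Hence \eqref{deriv} gives, for any function $F$,
\[
t\,\frac{d}{dt}\E F(Y)=\E\Bigl[\theta\sum_{y\in Y}\bigl(F(Y)-F(Y\setminus y)\bigr)\Bigr].
\]
Here $\theta=1$ unless all sites are full, in which case $\theta=\theta_0=\Pr\{K=4n\}/\Pr\{K\ge4n\}$. Put $e_j=j(1-\gamma_{j-1}/\gamma_j)$. The values $(e_2,e_3,e_4)=(2,9/5,12/13)$ decrease. Let $\widetilde\E$ be the expectation biased by $\gamma_{X_1}$, and let
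\[
Z=\theta e_{X_1}=e_{X_1}-(1-\theta_0)e_4\one_{\{\text{all sites full}\}}.
\]
Apply the formula to $F=I$ and $F=I^2$, using $I^2-(I-d)^2<2Id$ for $d>0$. By exchangeability of the receptors,
\[
tm_1'=m_1\widetilde\E Z,\qquad tm_2'<2m_1\widetilde\E[ZI],\qquad m_2=m_1\widetilde\E I .
\]
It remains to show that $Z$ and $I$ have nonpositive covariance under $\widetilde\E$. The indicator in $Z$ has nonnegative covariance with $I$, because $I$ is maximal when all sites are full. For the term $e_{X_1}$, it suffices that $\E[I\mid X_1=j]$ be nondecreasing in $j$.

Let $\omega_k$ be the probability that $Y$ is a given $k$-set. Then
\[
\frac{\omega_{k+1}}{\omega_k}\ge\frac{N-k}{4n-k}\,\frac{t}{1-t},
\]
with equality for $k<4n-1$. These ratios are nondecreasing because $N\ge4n$. Given $X_1=j$, the other receptors hold $l$ molecules with probability proportional to $\binom{4n-4}{l}\omega_{j+l}$. This law increases with $j$ in the likelihood ratio order. Given $l$, those molecules occupy a uniform set, whose mean current is nondecreasing in $l$. This proves (iii).

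For Poisson $K$ the proofs are the same. In \eqref{deriv} the middle term becomes $\E[y_{K+1}-y_K]$, the weights for $q$ become $(a_{k+1}-a_k)t^k/k!$, and the last ratio becomes $t/(4n-k)$. The Poisson kernel is also totally positive.\qed

\subsubsection*{Proof of Corollary~\ref{c:worst}.}
Under $\mu_M^*$ the binding probability is $P$ for every release law. Any other layout has a site with $p<P$, and the release can be concentrated there. Part (i) gives the claims on means and thresholds. The same choice of release shows that the worst-case CV is at least $\min_{0<t\le P}\cv(t)$. This minimum exists because $m_2\ge4m_1$ forces $\cv(t)\to\infty$ as $t\to0$. Every $t\in(0,P]$ is realized on all of $A$ by some $\mu^*_{M'}$ with $M'\le M$. Part (iii) gives uniqueness.\qed

\subsection{The optimal layout for uniform release}\label{a:unif}
We prove Theorem~\ref{t:unif}. For a profile $\Phi$, put
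\[
S(t)=S_\Phi(t)=\min\{1,\ (R/a)^2e^{-4\pi T(t)}\}.
\]

\subsubsection*{Reduction to radial layouts.}
Let $\Phi\ne0$ have finite cost, and put $y=\log(R/r)/2\pi$. Define $p=T^{-1}(y)$ for $y<T(\tau)$, and $p=\tau$ otherwise. Then $p$ is a bounded concave function of $y$ with right derivative $\Phi(p)$. It is thus continuous and superharmonic, with energy $\int\Phi$. If $\tau=1$, finite cost and the Cauchy--Schwarz inequality give $T(1)=\infty$, so $p<1$ for $r>0$ in all cases. Hence $-\Delta p/(1-p)$ is a radial layout with profile $\Phi$ and mass $\cost(\Phi)$. For this layout, $\Pr\{p>t\}=S(t)$ for almost all $t$. Conversely, integrating \eqref{pde} over centered disks shows that the function $p$ of a radial layout is obtained in this way from its profile.

For a general layout we use the isocapacitary inequality \cite{PS}: a compact set $E$ in the disk $\Omega$ has area at most $\pi R^2\exp(-4\pi/\capa E)$. With \eqref{capb}, it gives $\Pr\{p>t\}\le S(t)$.

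For $c>0$ put $g_c=2cm_1'-m_2'=m_1'(2c-q)$. Then
\begin{equation}\label{var}
\frac1{1+\CV^2}=\max_{c>0}\frac{2c\,\E I-\E I^2}{c^2}=\max_{c>0}\frac1{c^2}\int_0^1g_c(t)\Pr\{p>t\}\,dt .
\end{equation}
The maximum is attained at $c=\E I^2/\E I\ge4$. By Theorem~\ref{t:read}(ii), for this $c$ there is $t_c\in(0,1]$ with $g_c>0$ on $(0,t_c)$ and $g_c<0$ on $(t_c,1)$. The radial layout with profile $\Phi\one_{[0,t_c)}$ therefore has no larger mass and no larger CV than the given one.

Take a minimizing sequence of profiles. They are bounded by $M$, so by Helly's theorem a subsequence converges almost everywhere to a profile $\Phi$. By Fatou's lemma, $\cost(\Phi)\le M$. The functions $T$ converge for $t<\tau$ by dominated convergence, and tend to infinity for $t>\tau$. Hence $\E I$ and $\E I^2$ converge. The limit is not zero, because $1+\CV^2\ge4/\E I$. This proves that a radial minimizer exists.

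Fix such a minimizer, with profile $\Phi$ and constant $c$, and write $g=g_c$. By \eqref{var}, we have $\tau\le t_c$, and $\Phi$ maximizes
\[
J(\Phi)=\int_0^{t_c}gS_\Phi\,dt\qquad\text{subject to }\cost(\Phi)\le M .
\]
Competitors need not be monotone. Indeed, decreasing rearrangement on $(0,t_c)$ increases neither the cost nor $T$.

\subsubsection*{Plateaus.}
We claim that
\begin{equation}\label{plateau}
\tau<t_c\quad\Longrightarrow\quad T(\tau)=\infty .
\end{equation}
Suppose $\tau<t_c$ and $T(\tau)<\infty$, so that $g(\tau)S(\tau)>0$. Fix $0<\delta<(t_c-\tau)/2$. Add $\eps\one_{[\tau,\tau+\delta)}$ to $\Phi$, and divide by $1+O(\eps\delta)$ to restore the cost. On $(0,\tau)$, the integral $J$ loses $O(\eps\delta)$, with a constant independent of $\delta$. On $(\tau,\tau+\delta)$, it gains at least
\[
(1+o(1))\,S(\tau)\int_0^\delta g(\tau+s)\,e^{-4\pi(1+o(1))s/\eps}\,ds=(1+o(1))\,\frac{g(\tau)S(\tau)}{4\pi}\,\eps
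\]
as $\eps\to0$. For small $\delta$ this contradicts optimality, which proves \eqref{plateau}.

Suppose first that $T(\tau)\le1/C$. Then $p\equiv\tau$ on $A$, and $\tau<1$ by Theorem~\ref{t:cap}. This is type (a). By \eqref{plateau}, $\tau=t_c$, so $q(\tau)=2c=2m_2(\tau)/m_1(\tau)$. Under the subunit rule this contradicts Theorem~\ref{t:read}(iii).

\subsubsection*{The optimality condition.}
Suppose from now on that $T(\tau)>1/C$. Then $t_a=p(a)<\tau$, and $S<1$ exactly for $t>t_a$. Multiplying $\Phi$ by a constant larger than $1$ increases $J$ strictly, so $\cost(\Phi)=M$. Define
\[
Q(s)=\int_{\max(s,t_a)}^\tau gS\,dt,\qquad
\zeta=\frac1M\int_0^\tau\frac Q\Phi\,ds=\frac1M\int_{t_a}^\tau gST\,dt\in(0,\infty).
\]
Let $\eta$ be bounded with compact support in $[0,\tau)$, and suppose $\Phi+\eps\eta\le\Phi(0)$ for small $\eps>0$. With $b=M^{-1}\int\eta(1-s)^{-2}ds$, the function $(\Phi+\eps\eta)/(1+\eps b)$ has cost at most $M$. The derivative of its $T(t)$ at $\eps=0$ is $bT(t)-\int_0^t\eta\Phi^{-2}ds$. Since $Te^{-2\pi T}$ is bounded, we can differentiate $J$ under the integral sign. Optimality gives
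\[
\int_0^\tau\eta\Bigl(\frac Q{\Phi^2}-\frac\zeta{(1-s)^2}\Bigr)ds\le0 .
\]
We may take any $\eta\le0$. We may also take any $\eta\ge0$ supported where $\Phi$ is bounded away from $\Phi(0)$. Therefore
\begin{equation}\label{EL}
\Phi(s)=\min\Bigl\{\Phi(0),\ (1-s)\sqrt{Q(s)/\zeta}\Bigr\},\qquad0\le s<\tau .
\end{equation}

We next show that $\tau<t_c$. If $\tau=t_c$, then either $\tau=1$ or $g(\tau)=0$. Since $Q(s)\le S(s)\int_s^\tau g$, in both cases \eqref{EL} gives $\Phi(s)\le B(\tau-s)\sqrt{S(s)}$ for some constant $B$. On $(t_a,\tau)$ we would have
\[
(\sqrt S\,)'=-\frac{2\pi\sqrt S}{\Phi}\le-\frac{2\pi}{B(\tau-s)},
\]
which is impossible because $\sqrt S\ge0$. Thus $\tau<t_c\le1$. By \eqref{plateau}, $p$ is strictly decreasing in $r$.

\subsubsection*{The edge and the density of the layout.}
Let $[0,s_L]$ be the interval on which $\Phi=\Phi(0)$. Since $Q(\tau)=0$, we have $s_L<\tau$. Insert \eqref{EL} into the identity $\zeta\cost(\Phi)=\int_0^\tau Q/\Phi$. The integrals over $(s_L,\tau)$ cancel, leaving
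\[
\frac{\zeta\,\Phi(0)^2}{1-s_L}=\int_0^{s_L}Q\,ds .
\]
Thus $s_L>0$. By continuity in \eqref{EL}, the left side equals $(1-s_L)Q(s_L)$. The function $Q$ is constant on $[0,t_a]$ and strictly decreasing afterwards. Hence $s_L=1/2$ if $s_L\le t_a$, and $s_L<1/2$ if $s_L>t_a$.

Define $L$ by $p(L)=s_L$. We have just proved the alternative for $p(L)$. If $M\le C$ and $L\ge a$, then $\min_Ap\ge1/2\ge P$. By Theorem~\ref{t:cap}, $p$ would be constant on $A$, a contradiction.

For $r>L$ the flux $-2\pi rp'=\Phi(p)$ is constant, so $p$ is harmonic. The flux is continuous across $r=L$. For $r<L$, equation \eqref{EL} reads $(2\pi r\varphi')^2=Q(p)/\zeta$. Differentiate, using $p'=-(1-p)\varphi'$ and $S(p(r))=r^2/a^2$ for $r<a$. This gives
\[
\Delta\varphi=\frac{(1-p)\,g(p)}{8\pi^2a^2\zeta}\,\one_{\{r<a\}}.
\]
Since $V=\Delta(1-p)/(1-p)$, we obtain \eqref{ode}. Moreover $r\varphi'\to0$ at the origin, so $\varphi'=O(r)$. Hence $V$ is bounded and positive for $r<L$, and the minimizer is of type (b).

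Finally, a centered disk of constant density $\alpha^2$ gives $1-p=(1-p(0))I_0(\alpha r)$ near the origin, where $I_0$ and $I_1$ denote modified Bessel functions. It is not of type (a). If it were of type (b), then $\Delta\varphi=\alpha^2(1-I_1^2/I_0^2)(\alpha r)$ would be a polynomial in $I_0(\alpha r)$ for small $r$, hence for all $r$ by analyticity. This is impossible, since that function is bounded and not constant, while $I_0$ is unbounded.\qed

\subsection{The limit of many weakly absorbed molecules}\label{a:ring}
We prove Theorem~\ref{t:ring}. Rescale the optimal profiles by $\Psi_N(t)=N\Phi_N(t/N)$, extended by zero for $t\ge N$. Then $\Psi_N\le NM$, and $\Pr\{Np_N>t\}=S_{\Psi_N}(t)$ for almost all $t$. Along a subsequence, $\Psi_N$ converges almost everywhere to a nonincreasing function $\Psi\le\Lambda$ on $[0,\infty)$.

As in the existence proof, $S_{\Psi_N}\to S_\Psi$ almost everywhere. The bound $S_{\Psi_N}(t)\le(R/a)^2e^{-4\pi t/(NM)}$ gives tightness. The functions $m_i(t/N)$ are bounded and converge locally uniformly to their Poisson versions. Thus $\E I$ and $\E I^2$ converge to the moments of a Poisson model whose random mean has tail $S_\Psi$.

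For $0<s\le\infty$, put $\Psi^s=\Lambda\one_{[0,s)}$. For finite $s$, it is the rescaled limit of the profiles $(1-s/N)M\one_{[0,s/N)}$, which have cost $M$. Hence $\CV(\Psi)\le\CV(\Psi^s)$ for finite $s$, and by a limit for $s=\infty$. In particular $\Psi\ne0$.

Let $c$, $g_c$ and $t_c\in(0,\infty]$ be the Poisson quantities associated with $\Psi$. By \eqref{var},
\[
\int_0^\infty g_cS_\Psi\,dt\ge\int_0^\infty g_cS_{\Psi^{t_c}}\,dt .
\]
On $(0,t_c)$ we have $g_c>0$ and $S_\Psi\le S_{\Psi^{t_c}}$. On $(t_c,\infty)$ we have $g_c<0$ and $S_{\Psi^{t_c}}=0$. Therefore $S_\Psi=S_{\Psi^{t_c}}$ almost everywhere. This is (i), with $\rho=Re^{-2\pi t_c/\Lambda}$.

If $\rho\ge a$, the limiting Poisson mean equals $t_c$ on all of $A$. Then $q(t_c)=2m_2(t_c)/m_1(t_c)$, which the subunit rule excludes. If $\rho<a$, equality of the tails gives $\int_0^tds/\Psi=t/\Lambda$ for $\Lambda/C<t<t_c$. Since $\Psi\le\Lambda$, this forces $\Psi=\Lambda$ on $(0,t_c)$. Also $\Psi=0$ beyond $t_c$, because $S_\Psi=0$ there. Consequently
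\[
Np_N\longrightarrow\frac\Lambda{2\pi}\log\frac R{\max(r,\rho)}
\]
pointwise for $r>0$. The convergence also holds in $L^1$, since $Np_N\le NM\log(R/r)/2\pi$. Taking Laplacians, $N(1-p_N)\mu_N$ converges to the uniform measure of mass $\Lambda$ on the circle. The measures $N\mu_N$ are larger and have mass at most $NM\to\Lambda$, so they have the same limit. This proves (ii).

Finally, $\rho=0$ means $t_c=\infty$, that is, $2c\ge26n-3$. This is equivalent to $\E[I(13n-I)]\le\frac32\E I$. Whenever a site is empty, $13n-I\ge3$. Events with an empty site therefore carry at most half of $\E I$, which proves (iii).\qed

\end{document}
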